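# The Price of Causality in Hidden Markov Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We determine how much hidden information a causal Markov field needs in order to reproduce a noncausal one. For an $n\times n$ image the worst case is of order $\log n$ bits of entropy per pixel. The lower bound holds for every finite translation-invariant precedence relation, whatever margin is added around the image. Thus hidden causal fields are strictly less general than hidden Markov random fields, and their class depends on the corner from which the image is scanned. The obstruction survives approximation and, up to a factor $\log\log n$, a uniform bound on the interactions. Under strong spatial mixing, on the contrary, bounded entropy per pixel suffices for an exact model. The method also separates isometric from general quantum tensor networks.*

## I. Introduction

In one dimension causality costs nothing. A Markov random field on a line is a Markov chain, whichever end one starts from, and a hidden Markov chain read backwards is again a hidden Markov chain with the same states.

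In two dimensions one has the causal fields of Abend, Harley and Kanal [1] and the noncausal Markov random fields [3]. Ronse [14] defined causal fields, plain or hidden, on arbitrary hierarchical structures, and showed in his Theorem 5 that they satisfy the noncausal Markov property. The converse is well known to fail. For *hidden* fields the question is different, because the hidden states can carry information that was drawn long before it is displayed. Can one always pay for causality by enlarging the set of hidden states?

We show that one cannot, and we find the order of the cost. Call the *price* of a field on an $n\times n$ grid the least mean entropy of the states of a hidden causal model for it. Our results are the following.

- A homogeneous binary field which is causal from one corner has price at least $(\log n-6)/4$ from the opposite corner. On large grids, a model with $c$ states loses at least $2^{-10}c^{-4}$ bits per pixel in relative entropy (Theorem 6).
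- One sequence of binary Markov random fields has price $\Omega(\log n)$ for all finite translation-invariant precedence relations (Theorem 8).
- With a fixed alphabet and bounded interactions, the price can be $\Omega(\log n/\log\log n)$ (Theorem 9).
- Every Markov random field has price $O(\log n)$, and every strongly mixing field has price $O(1)$ (Theorems 12 and 13).

The classical obstruction to causality is Whittle's observation that a finite bilateral autoregression in the plane need not have a finite unilateral form [16]. It concerns linear models. Fields which are causal in several directions were studied in [4,13], without hidden states. A logarithmic overhead also appears when a computation is reversed by storing checkpoints [8], but we assume nothing about what the hidden states contain.

The closest work that we know concerns the quantum analogue of causal fields, the isometric tensor networks of [18]. Malz and Trivedi [12] distinguish them from general networks by computational complexity. Wu et al. [17] state the effect of the isometric constraint on representation power as an open question. They exhibit an obstruction at the corner of a finite network, and estimate the cost away from the border heuristically, through a particular multiscale embedding. Our bounds are unconditional and do not come from the border. They extend to that setting (Proposition 10).

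Chapter II contains the definitions and an inequality between scales which every hidden causal field satisfies. Chapter III derives the lower bounds from it. Chapter IV gives the constructions.

## II. Hidden causal models and their entropy

We use the notation of [14], including the slash for conditioning. Logarithms are in base 2. We write $H$ for entropy, $I$ for mutual information and $H_2$ for the binary entropy function.

### II.1. Models and prices

A *hierarchical structure* is a finite set $V$ with a precedence relation $\prec$ without loops or cycles. The set of predecessors of $x$ is $P(x)$. A *field* $\lambda$ on $V$ is a family of finite-valued random variables $\lambda_x$, and $\lambda_S$ is its restriction to $S$. It is *causal* if

$$\mathbf p(\lambda)=\prod_{x\in V}q_x(\lambda_x/\lambda_{P(x)})$$

for some transition probabilities $q_x$. These may vanish and may depend on $x$.

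Let $G_n=\{1,\dots,n\}^2$, where $n\ge2$ and $(i,j)$ is the pixel in row $i$ and column $j$. Set $e_1=(1,0)$ and $e_2=(0,1)$. A *pattern* is a finite non-void set $N\subset\mathbb Z^2$ on which some linear form is strictly positive. It makes any finite $V\subset\mathbb Z^2$ a hierarchical structure, with $P(x)=(x-N)\cap V$. Except in Section III.2 we take $N=\{e_1,e_2\}$.

Let $\xi$ be a field on $G_n$ with values in $\Delta$. A *model* of $\xi$ is a causal field $\lambda$ on some finite $V\supseteq G_n$, together with maps $f_x$ such that $(f_x(\lambda_x))_{x\in G_n}$ has the law of $\xi$. Observation through memoryless noise is included: one replaces $\lambda_x$ by $(\lambda_x,\xi_x)$, which adds at most $\log|\Delta|$ to its entropy. The *rate* of $\lambda$ is

$$h(\lambda)\doteq n^{-2}\sum_{x\in G_n}H(\lambda_x),$$

and the *price* $\pi(\xi)$ is the infimum of the rates of the models of $\xi$. For another pattern we write $\pi_N(\xi)$. The margin $V-G_n$ is free of charge. A model with at most $c$ states per pixel has rate at most $\log c$.

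Finally, $\xi$ is a *Markov random field* if its law is proportional to a product of nonnegative *weights*, each depending on one $2\times2$ block of pixels.

### II.2. Two entropy inequalities

Let $\lambda$ be any field on a hierarchical structure, causal or not. Number the points compatibly with $\prec$, and let $E(x)$ be the set of points numbered before $x$. The *defect* at $x$ is

$$\delta_x\doteq H(\lambda_x/\lambda_{P(x)})-H(\lambda_x/\lambda_{E(x)})\ge0.$$

All defects of a causal field vanish. Given $J\subseteq T$, we say that $T$ *rests on* $J$ if $P(x)\subseteq T$ for every $x\in T-J$.

**Lemma 1.** *Let $T$ and $T'$ be disjoint sets resting on $J$ and $J'$, and set $F=(T-J)\cup(T'-J')$. If all points of $J\cup J'$ are numbered before all points of $F$, then*

$$I(\lambda_T;\lambda_{T'})\le I(\lambda_J;\lambda_{J'})+\sum_{x\in F}\delta_x .$$

**Proof.** Apply the chain rule in the order of the numbering. As conditioning does not increase entropy,

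$$H(\lambda_T)+H(\lambda_{T'})\le H(\lambda_J)+H(\lambda_{J'})+\sum_{x\in F}H(\lambda_x/\lambda_{P(x)}),$$

$$H(\lambda_{T\cup T'})\ge H(\lambda_{J\cup J'})+\sum_{x\in F}H(\lambda_x/\lambda_{E(x)}).$$

Subtract the second inequality from the first. ∎

Consider now a list $X_1,\dots,X_r$ of disjoint sets of points. A *dyadic segment* of length $2^k$ is the union of the $X_l$ with $u2^k<l\le(u+1)2^k$, where $u\ge0$ is an integer and $(u+1)2^k\le r$. A dyadic segment $J$ of length at least 2 has a first half $J^-$ and a second half $J^+$.

**Lemma 2.** *Summing over all dyadic segments of length at least 2, we have*

$$\sum_J I(\lambda_{J^-};\lambda_{J^+})\le\sum_{l=1}^r H(\lambda_{X_l}).$$

**Proof.** Each term equals $H(\lambda_{J^-})+H(\lambda_{J^+})-H(\lambda_J)$. The sum telescopes to the right-hand side minus the entropies of the maximal dyadic segments. ∎

### II.3. The inequality between scales

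Take $V\supseteq G_n$, numbered by increasing $i+j$. A *diagonal* is the list of the pixels of $G_n$ with a given value of $i+j$, in order of increasing row.

Let $J$ be a set of consecutive pixels of the diagonal $i+j=t$. Its *triangle* $T(J)$ consists of the pixels with $i+j\ge t$ whose row and column both meet $J$. It lies in $G_n$ and rests on $J$. Disjoint segments of one diagonal have disjoint triangles.

For a dyadic segment $J$ of a diagonal we set

$$\iota(J)\doteq I(\xi_{T(J^-)};\xi_{T(J^+)}).$$

This quantity depends only on the visible field. We also set $\delta(\lambda)\doteq n^{-2}\sum\delta_x$, the sum being over the pixels of $G_n$ outside its first row and first column.

**Theorem 3.** *Let $\lambda$ be any field on $V$, and let $\xi_x$ be a function of $\lambda_x$ for each $x\in G_n$. Summing over the dyadic segments of lengths $2,4,\dots,2^K$ of all diagonals, we have*

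$$n^{-2}\sum_J\iota(J)\le h(\lambda)+2^K\delta(\lambda).$$

**Proof.** By Lemma 1, $\iota(J)$ is at most $I(\lambda_{J^-};\lambda_{J^+})$ plus the defects in $T(J^-)-J^-$ and $T(J^+)-J^+$. These two sets avoid the first row and column. By Lemma 2, applied to each diagonal, the mutual informations add up to at most $n^2h(\lambda)$.

If $x\in T(J')-J'$ for a half $J'$ of length $2^k$, then $J'$ lies on one of the $2^k-1$ diagonals preceding $x$. Each of these contains at most one such half. Hence $\delta_x$ is counted fewer than $\sum_{k<K}2^k<2^K$ times. ∎

Thus the information shared by neighboring triangles must already be present on the diagonal, and the amounts required at different scales add up.

**Corollary 4.** *Let $2^K\le n$ and $b,b'\ge0$. If $\iota(J)\ge bs-b'$ for every dyadic segment of length $4s\le2^K$ $(s=1,2,4,\dots)$, then*

$$h(\lambda)+2^K\delta(\lambda)\ge b(K-5)/4-b'.$$

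**Proof.** We may assume $K>5$. There are fewer than $2n$ diagonals, so the segments of length $4s$ cover at least $n^2-8ns$ pixels. Their terms $bs$ add up to at least $b(n^2-8ns)/4$. There are $K-1$ values of $s$, and $\sum_s8ns\le4n^2$. The total number of segments is less than $n^2$. ∎

## III. Fields with an unbounded price

We now look for Markov random fields in which $\iota(J)$ is proportional to the length of $J$ at all scales at once.

### III.1. Scanning from the opposite corner

For a configuration $y$ with values in $\mathbb F_2^m$, put

$$d_s(x)\doteq y_x+y_{x+se_1}+y_{x+se_2}$$

whenever these three pixels are in its domain. In characteristic 2 we have

$$d_{2s}(x)=d_s(x)+d_s(x+se_1)+d_s(x+se_2).\tag{1}$$

A *solution* is a configuration on $\mathbb Z^2$ with $d_1=0$ everywhere. For a subspace $C$ of $\mathbb F_2^m$, any $C$-valued configuration on a line $i+j=t$ extends to a $C$-valued solution. Indeed the earlier lines are determined, and each later line is found by choosing one value and solving for the others successively. We write $|u|$ for the Hamming weight of $u$.

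**Lemma 5.** *Let $y$ be a field on $G_n$ with values in $\mathbb F_2^m$, whose law is invariant under the addition of any $C$-valued solution. Let $s$ be a power of 2 such that every $|d_s(x)|$ has mean at most $\gamma m$, where $\gamma\le1/4$. Then, for the field $y$, every dyadic segment $J$ of length $4s$ satisfies*

$$\iota(J)\ge s\,\big(\dim C-mH_2(2\gamma)\big).$$

**Proof.** Let $x$ range over the first $s$ pixels of $J^+$. Then $x'=x-se_1+se_2$ ranges over the last $s$ pixels of $J^-$. We have $x+se_1\in T(J^+)$ and $x'+se_2\in T(J^-)$. Therefore $\iota(J)\ge I(U;U')$, where

$$U=(y_x+y_{x+se_1})_x,\qquad U'=(y_{x'}+y_{x'+se_2})_x .$$

As $x+se_2=x'+se_1$, the components of $U+U'$ are $d_s(x)+d_s(x')$. By subadditivity and concavity,

$$H(U/U')\le H(U+U')\le smH_2(2\gamma).$$

Adding a solution $u$ to $y$ adds $(u_{x+se_2})_x$ to $U$. The pixels $x+se_2$ lie on one diagonal, so this vector can be any element of $C^s$. Thus $U$ is uniform on each coset of $C^s$ that it can reach, and $H(U)\ge s\dim C$. ∎

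The *three-dot field* with noise $\eta$ is the following binary field on $G_n$. The last row and column consist of independent fair bits. Elsewhere

$$\xi_x=\xi_{x+e_1}+\xi_{x+e_2}+z_x,$$

where the $z_x$ are further independent bits, equal to 1 with probability $\eta$. For $\eta=0$ this is Ledrappier's example [10]. It is a Markov random field, and it is causal for the pattern $\{-e_1,-e_2\}$ with no hidden states at all. Its law is invariant under the addition of solutions, since this leaves the $z_x$ unchanged.

**Theorem 6.** *Let $\xi$ be the three-dot field on $G_n$ with noise $\eta$.*

*(i) If $\eta=0$, then $\pi(\xi)\ge(\log n-6)/4$.*

*(ii) Let $\eta=0$ and $n\ge2^{10}c^4$. If $\xi'$ is a binary field having a model with at most $c$ states per pixel, then the relative entropy of the two laws satisfies*

$$n^{-2}D(\xi\,\|\,\xi')\ge2^{-10}c^{-4}.$$

*(iii) If $2^K\le n$ and $\eta\le3^{-K-1}$, then $\pi(\xi)\ge(K-5)/8$.*

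**Proof.** (*i*): By (1), $d_s=0$ for every power $s$ of 2. Lemma 5 with $m=1$ and $C=\mathbb F_2$ gives $\iota(J)\ge s$. Apply Corollary 4 with $K=\lfloor\log n\rfloor$.

(*ii*): We may assume that the relative entropy is finite. Let $q=\prod q_x$ be the law of the model of $\xi'$. Define a new field $\lambda$ by drawing the observation from the law of $\xi$, and then the hidden states from their conditional law under $q$. Its relative entropy with respect to $q$ is $D(\xi\|\xi')$. Hence

$$D(\xi\|\xi')=-H(\lambda)-\sum_x\mathbf E\log q_x(\lambda_x/\lambda_{P(x)})\ge-H(\lambda)+\sum_xH(\lambda_x/\lambda_{P(x)})=\sum_x\delta_x .$$

Choose $K$ with $2^9c^4\le2^K<2^{10}c^4$. Corollary 4 gives

$$\log c+2^K\delta(\lambda)\ge(K-5)/4\ge\log c+1,$$

and so $\delta(\lambda)\ge2^{-K}$.

(*iii*): By (1), $d_{2^k}(x)$ is a sum of $3^k$ noise bits. For $k\le K-2$ we can thus take $\gamma=1/27$ in Lemma 5. As $H_2(2/27)<1/2$, Corollary 4 applies with $b=1/2$. ∎

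Part (*ii*) bounds the excess code length of every $c$-state model, however it is trained. Part (*iii*) shows that no fixed number of hidden states can reverse all strictly positive homogeneous binary causal fields.

**Corollary 7.** *Let $\xi$ be the stationary field on $\mathbb Z^2$ given by the Haar measure on the group of binary solutions. Let $\lambda$ be a field on $\mathbb Z^2$ with countably many states and $\sup_xH(\lambda_x)<\infty$. Suppose that each $\lambda_x$, given $\lambda_{x-e_1}$ and $\lambda_{x-e_2}$, is independent of the states outside the quadrant $x+\{0,1,2,\dots\}^2$. Then $\xi$ is not a pixelwise function of $\lambda$.*

**Proof.** The restriction of $\lambda$ to $G_n$ has $\delta(\lambda)=0$, and Chapter II requires only finite entropies. If $\xi$ were such a function, the proof of Theorem 6(*i*) would give $h(\lambda)\ge(\log n-6)/4$ for every $n$. ∎

### III.2. Arbitrary patterns

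One might hope to escape by choosing another corner, the 8-adjacency, or a wide half-plane neighborhood. A single example defeats all these choices.

**Theorem 8.** *There are binary Markov random fields $\xi^{(n)}$ on $G_n$ such that for every pattern $N$,*

$$\liminf_{n\to\infty}\ \pi_N(\xi^{(n)})/\log n>0 .$$

**Proof.** 1) *The field.* Let $a,b$ be positive integers. In a square of side $n'$, put $M=\lfloor n'/\max(a,b)\rfloor$. Take a noiseless three-dot field $y$ on $G_M$, and write $y_{(i,j)}$ at the pixel $(ai,bj)$, which we call a *node*. The pixels between two consecutive nodes of a row or column repeat the bit of the second node. All other pixels are 0. This field is uniform on a set defined by constraints within $2\times2$ blocks, so it is a Markov random field. For negative $a$ or $b$ we reflect the corresponding axis.

Enumerate the pairs $(a,b)$ of nonzero integers. Place independent copies of these fields in disjoint squares of $G_n$, the $r$th square having side $\lfloor2^{-r}n\rfloor$. Fill the rest, including the squares with $M<2$, with zeros. This is $\xi^{(n)}$.

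2) *Layers.* Fix $N$ and a model $\lambda$. Some form $t(i,j)=bi+aj$ with nonzero integer coefficients is positive on $N$. By reflection assume $a,b>0$, and work in the square belonging to $(a,b)$, with its own coordinates. Here $M$ is at least a constant times $n$. Number $V$ by increasing $t$. Let $\rho$ be the maximum of $t$ on $N$, let $\omega$ be the largest absolute value of a coordinate in $N$, and let $L\ge\omega b+2$ be a power of 2.

The nodes of a diagonal of $G_M$ have a common level $t=\tau$. Let $X_l$ be the set of pixels of the square with $\tau-\rho<t\le\tau$ and with row in $(a(l-1),al]$. Consider a dyadic segment $J$ of length $4Ls$ of this list. Call it *interior* if it contains $4Ls$ nodes of level $\tau$, all at distance more than $2\omega abs$ from the border of the square.

3) *An interior segment has $I(\lambda_{J^-};\lambda_{J^+})\ge s$.* We denote nodes by their coordinates in $G_M$. Let $x$ be one of the first $s$ nodes of level $\tau$ in $J^+$, and put $x_l=x+ls(e_1-e_2)$. Adding the relations $d_s(x_l)=0$ gives

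$$y_{x+se_2}=\sum_{l=0}^{L-1}y_{x_l}+y_{x_L+se_2}=\sum_{l=-L}^{-1}y_{x_l}+y_{x_{-L}+se_2}.\tag{2}$$

The $x_l$ of the first sum are in $J^+$, and those of the second are in $J^-$.

The nodes $x_{\pm L}+se_2$ have level $\tau+abs$. Follow predecessors from them, in all possible ways, stopping as soon as the level is at most $\tau$. This takes at most $abs$ steps, ends at a level above $\tau-\rho$, and moves each pixel coordinate by at most $\omega abs$. By the choice of $L$, the pixels reached from $x_{\pm L}+se_2$ stay within the rows of $J^\pm$. They also stay within the square.

Adjoining them to $J^\pm$, for all $x$, gives disjoint sets $T^\pm$ resting on $J^\pm$. By (2), each of $\lambda_{T^+}$ and $\lambda_{T^-}$ determines the $s$ independent fair bits $y_{x+se_2}$. Lemma 1 proves the claim.

4) *Summation.* On each diagonal the interior segments of length $4Ls$ miss $O(s)$ nodes. For large $M$ and $s\le\sqrt M$ they therefore cover at least $M^2/2$ nodes in all, and contribute at least $M^2/(8L)$ bits. A pixel belongs to at most $\rho$ of the lists. Lemma 2 yields

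$$\rho\,n^2h(\lambda)\ge\frac{M^2\log M}{16L}.\qquad∎$$

### III.3. Bounded interactions

The examples above have vanishing probabilities, or a noise which tends to 0. Strict positivity is assumed in [14], as in most work on images. We show that even uniform positivity does not bound the price. The idea is to protect the relation $d_s=0$ by an error-correcting code.

We use the following standard property of expander codes [15]. There are constants $q\ge2$ and $\alpha>0$ such that, for every large even $m$, some binary $(m/2)\times m$ matrix $A$ has at most $q$ ones in each row and column and satisfies

$$|Au|\ge|u|\quad\text{whenever }|u|\le\alpha m.\tag{3}$$

(Take a bipartite graph of degrees $d$ and $2d$ in which every set of $k\le\alpha m$ left vertices has at least $3dk/4$ neighbors. At least $dk/2$ of these are joined to the set by a single edge.)

**Theorem 9.** *There are a finite set $\Delta$ and constants $B,c_0>0$ with the following property. For every large $n$, some Markov random field $\xi$ on $G_n$, with values in $\Delta$ and all weights in $[1,B]$, satisfies*

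$$\pi(\xi)\ge c_0\,\frac{\log n}{\log\log n}.$$

**Proof.** 1) *The field.* Put

$$m=2\lceil2\log n\rceil,\qquad w=\lceil\log m\rceil,\qquad\ell=2mw,\qquad M=\lfloor n/\ell\rfloor .$$

Divide $G_{M\ell}$ into square *cells* of side $\ell$, indexed by $p\in G_M$. Each cell has $2m$ horizontal and $2m$ vertical bands of width $w$. For $l\le m$, fix a pixel in the crossing of the two bands numbered $l$ in cell $p$, and call it the *port* $(p,l)$. The *wire* $W(p,l)$ is the union of the following rectangles, nonexistent cells being ignored:

- the horizontal band $l$ across the cells $p$ and $p-e_2$;
- the vertical band $l$ across the cells $p$ and $p-e_1$;
- the vertical band $m+r$ of cell $p$, for each $r$ with $A_{rl}=1$.

A pixel lies in at most $q+2$ wires. It holds one bit for each of them, and unused bits to make up $\Delta=\mathbb F_2^{q+2}$. We introduce three kinds of linear *checks*:

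(a) two adjacent bits of the same wire are equal;

(b) at one fixed pixel of the vertical band $m+r$ of cell $p$, the bits of the wires $W(p,l)$ with $A_{rl}=1$ have sum 0;

(c) at the port $(p,l)$, the bits of $W(p,l)$, $W(p+e_1,l)$ and $W(p+e_2,l)$ have sum 0, provided that the three cells exist.

A configuration satisfying exactly $k$ checks has probability proportional to $\beta^k$, where $\beta$ is a large constant chosen below. This is a Markov random field with weights in a fixed interval $[1,B]$.

Let $y_p\in\mathbb F_2^m$ be the vector whose $l$th component is the bit of $W(p,l)$ at the port $(p,l)$. Let $C=\ker A$, so that $\dim C\ge m/2$. Given a $C$-valued solution $u$, flip all bits of each wire $W(p,l)$ for which $u_p$ has $l$th component 1. This changes the value of no check. Hence the law of $y$ has the invariance required in Lemma 5.

2) *The wires are reliable.* As in [7], declare each satisfied check *open*, independently with probability $1-1/\beta$. A set $O$ of checks is the set of open ones with probability proportional to $(\beta-1)^{|O|}2^{-\operatorname{rank}O}$. Thus, whatever the status of the others, a check fails to be open with probability at most $\eta=2/(\beta+1)$. By sequential coupling we can *mark* checks independently with probability $\eta$, in such a way that all unmarked checks are open, and so satisfied.

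Consider two given pixels of one rectangle of a wire. If they are not joined by unmarked checks of kind (a), they are separated by a minimal cut consisting of marked checks. Such a cut is dual to a self-avoiding path, of length $k$ say, which is closed or has both ends on the border.

If $k<w$, this path cannot join opposite sides, so it passes within distance $O(k)$ of one of the two pixels. There are then $O(k^23^k)$ possibilities. If $k\ge w$, there are $O(mw^23^k)$ possibilities, which is $O(k^26^k)$ because $m\le2^w$. The two pixels are therefore disconnected with probability $O\big(\sum_{k\ge1}k^2(6\eta)^k\big)$.

Call $W(p,l)$ *sound* if unmarked checks of kind (a) join its port to all pixels where it enters a check of kind (b) or (c). There are at most $q+3$ such pixels, each reached through at most two rectangles. So there is a $\theta\ge\eta$, independent of $n$ and tending to 0 as $\beta\to\infty$, which bounds the probability that a wire is unsound.

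3) *Errors do not accumulate.* Put $\kappa=\min(\alpha/9,1/400)$. Cell $p$ contains at most $3m/2$ checks of kinds (b) and (c). They involve at most $3m$ wires, each in at most $q+1$ of them. The events that these checks are marked and that these wires are unsound are independent. Unless at least $\kappa m/(q+1)$ of them occur, we have

$$|Ay_p|\le\kappa m\quad\text{and}\quad|d_1(p)|\le\kappa m,\tag{4}$$

the latter where $d_1(p)$ is defined. The exception has probability at most $2^{5m}\theta^{\kappa m/(q+1)}$. Fix $\beta$ so that this is at most $2^{-m}\le n^{-4}$. Then (4) holds in all cells with probability at least $1-n^{-2}$.

On that event, $|d_s(p)|\le3\kappa m$ for all $p$ and all powers $s$ of 2. Indeed, if this holds for $s$, then (1) gives $|d_{2s}(p)|\le9\kappa m\le\alpha m$. Now $Ad_{2s}(p)$ is a sum of three vectors $Ay_{p'}$, so (3) and (4) give

$$|d_{2s}(p)|\le|Ad_{2s}(p)|\le3\kappa m .$$

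For large $n$ we may thus take $\gamma=1/100$ in Lemma 5. As $H_2(1/50)<1/4$, the field $y$ on $G_M$ has $\iota(J)\ge sm/4$ for all dyadic segments of length $4s$.

4) *From pixels to cells.* Let $\lambda$ be a model of $\xi$. For an integer $o$ with $\ell/2<o\le\ell$, cut $G_n$ after the rows and columns $o,o+\ell,\dots,o+(M-1)\ell$, and discard what lies beyond the last cuts. We get blocks indexed by $G_M$, and block $p$ contains the ports of cell $p$. By averaging over $o$, we can arrange that the sum of $H(\lambda_x)$ over these rows and columns is at most $4n^2h(\lambda)/\ell$.

Let $\lambda_p^*$ consist of $y_p$ and the states in the last row and last column of block $p$. Suppose that $p$ is outside the first row and column of $G_M$. The external predecessors of block $p$ are recorded in $\lambda^*_{p-e_1}$ and $\lambda^*_{p-e_2}$. Given their states, the block is independent of all other pixels which do not come after one of its points; this follows from the product formula (compare Proposition 10 of [14]). Hence $\delta(\lambda^*)=0$.

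Corollary 4 and the bound $n\le2M\ell$ now give

$$\frac m{16}(\log M-6)\le h(\lambda^*)\le m+16\,\ell\,h(\lambda).$$

Thus $h(\lambda)\ge(\log M-22)/(512w)$, where $\log M\sim\log n$ and $w\sim\log\log n$. ∎

### III.4. Quantum hidden states

Suppose that every point of $V\supseteq G_n$ receives a quantum system of dimension at most $\chi$ from each predecessor. It applies an arbitrary quantum channel, sends one system to each successor, and outputs a qubit. This includes the isometric tensor networks of [18] with uniformly oriented arrows and bond dimension $\chi$, even with discarded ancillas (see [12]).

Let $\Psi_n$ be the uniform superposition of the configurations of the noiseless three-dot field. It is a general tensor network state (a PEPS) of bond dimension 2. Its tensor passes the physical bit upwards and leftwards, and requires it to be the sum of the bits arriving from below and from the right.

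**Proposition 10.** *If the output on $G_n$ is within trace distance $1/10$ of $\Psi_n$, then $\chi\ge n^{1/10}/4$.*

**Proof.** Let $\xi$ be the result of measuring every output in the standard basis. The values of $\xi$ on $T(J^-)$ and $T(J^+)$ are produced by two separate channels from the systems entering $J^-$ and $J^+$. By data processing, $\iota(J)$ is at most the quantum mutual information of these two groups of systems. The proof of Lemma 2 is valid for von Neumann entropy. So Theorem 3 and Corollary 4 hold with $2\log\chi$ in place of $h(\lambda)+2^K\delta(\lambda)$.

The law of $\xi$ is within total variation $1/10$ of the three-dot law, under which the vectors $U,U'$ of Lemma 5 are equal and uniform. Fano's inequality gives $H(U)\ge0.9s-1$ and $H(U/U')\le0.1s+1$. Hence $\iota(J)\ge0.8s-2$, and $2\log\chi\ge0.2(\log n-6)-2$. ∎

The tensor product of the four reflections of $\Psi_n$ has bond dimension 16 and obeys the same bound for all four orientations.

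## IV. Constructions

We show that the order $\log n$ cannot be exceeded, and that strong mixing removes the growth altogether. The models are exact and need no margin. They serve for every pattern containing $e_1$ and $e_2$.

### IV.1. Placing a hierarchical structure in the grid

Let $\zeta$ be a causal field on an arbitrary hierarchical structure $Z$. For each pair $g\prec g'$, choose a function $\zeta_{gg'}$ of $\zeta_g$, called the *message*, so that the transition probabilities at $g'$ depend only on its incoming messages. A *placement* is a map $\varphi:Z\to G_n$ such that $g\prec g'$ implies $\varphi(g)\le\varphi(g')$ in both coordinates.

**Lemma 11.** *If each $\xi_x$ is the state of a point of $Z$ placed at $x$, then*

$$\pi(\xi)\le\log|\Delta|+n^{-2}\sum_{g\prec g'}\|\varphi(g')-\varphi(g)\|_1\,H(\zeta_{gg'}).$$

**Proof.** Route each message along a fixed path with steps $e_1$ and $e_2$. Let $\lambda_x$ consist of $\xi_x$ and the messages which leave $x$. The pixel $x$ reads its incoming messages in the states of its predecessors. It then draws the states of the points placed at $x$, in an order compatible with $\prec$, and forms $\lambda_x$. This defines a causal field on $G_n$ which performs the same draws as $\zeta$. The bound follows by subadditivity of entropy. ∎

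### IV.2. Arbitrary Markov random fields

Here we take for $\zeta$ the quadtree representation of Luettgen, Karl, Willsky and Tenney [11].

**Theorem 12.** *Every Markov random field $\xi$ on $G_n$ with values in $\Delta$ satisfies*

$$\pi(\xi)\le(32\lceil\log n\rceil+12)\log|\Delta|.$$

**Proof.** Suppose first that $n=2^K+1$. For $0\le k\le K$, cover $G_n$ by $4^{K-k}$ squares with $2^k+1$ pixels on a side, overlapping along their frames. They form a quadtree. Every $2\times2$ block lies in a square of each size. So, given the frames of all squares of one size, their interiors are independent, and the law of each depends on its own frame only.

The root draws its frame. Each square with $k\ge1$ draws its middle row and column given its frame, and sends each of its four children the frame of that child. Finally each pixel receives its value from a smallest square containing it. This produces the law of $\xi$.

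Place each square at its upper left corner. For $k<K$ a square receives $4\cdot2^k$ symbols from a distance of at most $2\cdot2^k$. Each size thus contributes at most $8\cdot4^K\log|\Delta|$ to the sum in Lemma 11, and the last step at most $2n^2\log|\Delta|$. The rate is at most $(8K+3)\log|\Delta|$.

For general $n$, take $K=\lceil\log n\rceil$ and extend $\xi$ by constants to a grid of side $2^K+1\le2n$. The restriction of the resulting model to $G_n$ is causal, and its rate is at most four times larger. ∎

With Theorem 6, this shows that for a fixed alphabet of at least two letters the largest price of a Markov random field on $G_n$ is $\Theta(\log n)$.

### IV.3. Strongly mixing fields

Distances are now measured in the maximum norm. Let $A,a>0$. A strictly positive field $\xi$ on $G_n$ is *$(A,a)$-mixing* if

$$|\mathbf p(\xi_x=b/\xi_S=\sigma)-\mathbf p(\xi_x=b/\xi_S=\sigma')|\le Ae^{-ar}$$

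for all $x\notin S$, all $b\in\Delta$ and all configurations $\sigma,\sigma'$ for $S$ which agree within distance $r$ of $x$. This is the usual strong spatial mixing condition.

**Theorem 13.** *The price of an $(A,a)$-mixing field is bounded by a constant depending only on $A$, $a$ and $|\Delta|$.*

The first step of the proof is Kalikow's decomposition into rules of random range [9]; see [2] for its counterpart in perfect sampling under strong spatial mixing. The difficulty lies in causality. A long chain of dependences must be foreseen far in advance, although it may consist of short steps. We choose an order of the pixels in which this cannot happen: every long chain contains a rule of long range, and that rule can be announced by itself.

**Proof.** Constants may depend on $A$, $a$ and $|\Delta|$.

1) *Random rules.* Order the pixels by comparing $(i\bmod2,\,j\bmod2)$ lexicographically, in case of a tie the next pair of binary digits, and so on. For a configuration $\sigma$ of the pixels earlier than $x$, let $q_r(b,\sigma)$ be the minimum of $\mathbf p(\xi_x=b/\sigma')$ over the $\sigma'$ agreeing with $\sigma$ within distance $r$ of $x$. Put $q_{-1}=0$. Then $q_r$ increases with $r$ to $q_n(b,\sigma)=\mathbf p(\xi_x=b/\sigma)$, and

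$$\sum_bq_r(b,\sigma)\ge1-|\Delta|Ae^{-ar}.$$

Divide $[0,1)$ into consecutive intervals of lengths $q_r(b,\sigma)-q_{r-1}(b,\sigma)$, labelled $b$ and ordered first by $r$, then by $b$. Draw $u_x$ uniformly in $[0,1)$, independently for each $x$. Let $f_x(\sigma)$ be the label of the interval containing $u_x$. Let the *range* $R_x$ be the least $R\in\{2,4,8,\dots\}$ such that $u_x<1-|\Delta|Ae^{-aR}$ or $R\ge n$.

The function $f_x$ depends only on the earlier pixels within distance $R_x$ of $x$; we say that $x$ *reads* them. The *rules* $F_x=(R_x,f_x)$ are independent, and applying them in order produces the law of $\xi$. We have $\mathbf p(R_x\ge R)=O(e^{-aR/2})$.

Given $R_x=R$, the function $f_x$ is determined by the position of $u_x$ among at most $(R+1)|\Delta|^{(2R+1)^2}$ endpoints. So $F_x$ has a prefix code of length $O(R_x^2)$.

2) *Chains are short.* Consider a chain of pixels, each reading the next, and let $R$ be the largest range on it. Two consecutive pixels are distinct and at distance at most $R$, so they differ modulo $2R$. Our order compares pixels of different classes modulo $2R$ according to their classes alone. The class therefore decreases strictly along the chain. Hence the chain has at most $4R^2$ pixels, and diameter at most $4R^3$.

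3) *Revealing the rules.* Let $Z$ contain the points $(y,R)$, where $y\in G_n$ and $R=1,2,4,\dots$ runs up to the first power of 2 which is at least $n$. Set $\zeta_{y,R}=F_y$ if

$$R_y\ge R,\quad\text{or}\quad\|z-y\|\le4R_z^3\ \text{ for some }z\text{ with }R_z\ge2R.\tag{5}$$

Otherwise let $\zeta_{y,R}$ be blank. The predecessors of $(y,R)$ are the points $(z,2R)$ with $\|z-y\|\le32R^3$.

This field is causal. The states of the top level are independent. Condition next on all levels $2R,4R,\dots$. Which rules they reveal is determined by the rules of range at least $2R$, and these are all revealed. So the unrevealed rules remain independent, each conditioned only on $R_y<2R$. If $\zeta_{y,2R}$ is not blank, $(y,R)$ copies it. Otherwise $F_y$ is revealed at level $R$ exactly when $R_y=R$ or some predecessor shows a rule of range $2R$. Thus the states of level $R$ are conditionally independent, with laws determined by their predecessors.

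Add to $Z$ an output point for each pixel $x$. Its predecessors are all the $(y,R)$ with $\|y-x\|\le32R^3$. To compute $\xi_x$ one needs only the rules on chains starting at $x$. Suppose that such a chain ends at $y$ and has largest range $R_z=2R$. By step 2, both $\|z-y\|$ and $\|x-y\|$ are at most $4R_z^3=32R^3$. So $(y,R)$ is a predecessor of the output point, and it holds $F_y$ by (5). Hence $\xi_x$ is a function of the states of these predecessors.

4) *The cost.* Place the output point of $x$ at $x$. Place $(y,R)$ at $y-32R^3(e_1+e_2)$, replacing any coordinate smaller than 1 by 1. The definition of the predecessors shows that this is a placement. The point $(y,R)$ has $O(R^6)$ successors, placed at distance $O(R^3)$ from it. We send its whole state to each of them.

By a union bound, (5) has probability $p_R=O(e^{-aR/4})$. The prefix code of step 1 and the Cauchy–Schwarz inequality give

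$$H(\zeta_{y,R})\le H_2(p_R)+O\Big(\sqrt{p_R\,\mathbf E R_y^4}\Big)=O(e^{-aR/8}).$$

Lemma 11 now bounds the price by $\log|\Delta|+\sum_RO(R^9e^{-aR/8})$, which does not depend on $n$. ∎

As an example, take the ferromagnetic Ising model above the critical temperature. The difference between the magnetizations at a site under plus and minus boundary conditions is largest when the external field vanishes [5], and then it decays exponentially with the distance to the boundary [6]. Fixed spins act as infinite external fields. So the model is $(A,a)$-mixing, uniformly in the external field. Theorem 13 therefore applies to it, and also to its posterior law given any observation through strictly positive memoryless noise.

We end with three questions which our results leave open. First, Theorem 13 bounds the entropy of the hidden states and not their number; we do not know whether a fixed finite set of states can reproduce the Ising model exactly. Second, we do not know whether the factor $\log\log n$ in Theorem 9 can be removed. Third, the lower bounds use large regions neither of which comes before the other. They do not apply to precedence relations which follow a serpentine or a space-filling curve, and the price for such hierarchical structures remains to be found.
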